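\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tn}{\mathcal{T}_n}

\begin{document}
\begin{frontmatter}

\title{Sharp Normal Approximation of a Two-Sample Test for Weighted Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparing two populations of networks is a basic task in network data analysis. For weighted graphs with independent edges, Yuan and Wen introduced a self-normalized test statistic and gave four conditions under which its null distribution is asymptotically standard normal. In this paper, we find an explicit condition that is both necessary and sufficient. It applies to arbitrary edge weights and needs no moments. We also bound the error of the approximation from above and below, for every number $n$ of nodes and every even sample size $m$. The bounds match up to absolute constants for all binary graphs, and they also give the exact order for broad classes of count weights and continuous weights. For dense binary graphs the error is of order $n^{-2}+(mn)^{-1}$, while Berry--Esseen bounds based on the Lyapunov ratio cannot go below order $n^{-1}$. The gain comes from the product form of the summands and requires no smoothness of the weights. Several examples illustrate the results.
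\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

A weighted network records which pairs of nodes interact and how strongly they do so. The weights may be counts, correlations or flows, and they are often sparse, discrete or heavy-tailed. In neuroimaging and other fields, one network is observed for each subject, and one asks whether two groups of subjects share the same network distribution \cite{Gin}. This is the graph two-sample testing problem. To use a test for it, one needs to know when its critical values are valid and how accurate they are.

Most work on this problem concerns binary graphs. Following a $\chi^2$-type test for large samples \cite{Gin} and a kernel test for random dot product graphs \cite{Tang}, minimax rates for inhomogeneous random graphs were found in \cite{GGCL}. In \cite{GL}, the Frobenius-type statistic of \cite{GGCL} was shown to be asymptotically dominated by a standard normal variable, provided the edge probabilities stay away from one and their Frobenius norm diverges. Optimal tests in entrywise norms of integer order, with their null limits, were obtained in \cite{CSDB}, and non-integer orders were treated in \cite{Dan}. For bounded weights, Yuan and Wen \cite{YW} changed the denominator of the statistic in \cite{GL} and obtained a self-normalized statistic $\Tn$. Their main theorem says that $\Tn$ converges to $N(0,1)$ under the null hypothesis if four moment conditions hold.

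Since $\Tn$ is a self-normalized sum of $N=\binom n2$ independent symmetric terms, general theory also applies to it. Such a sum is asymptotically normal exactly when its largest term is negligible relative to the denominator \cite{Ego}; see \cite{Shao,LLSSX} for the extension beyond symmetry. For $\Tn$, this is a condition on products of convolutions of the edge distributions. The Berry--Esseen and Cram\'er-type bounds in \cite{BBG,JSW,Wang,GSS} contain the Lyapunov ratio or a truncated version of it, which is at least of order $N^{-1/2}\asymp n^{-1}$. Exact rates and expansions are given in \cite{Hall,HW,BR} for identically distributed terms with a fixed law, and there accuracy of order $N^{-1}$ is obtained under a smoothness assumption. Graph models are typically inhomogeneous, discrete and dependent on $n$ and $m$.

In this paper, we characterize the null normality of $\Tn$ by a quantity computed directly from the edge distributions, and we prove error bounds that go below the Lyapunov ratio. Two of the four conditions in \cite{YW}, and the boundedness of the weights, turn out to be unnecessary. For binary graphs with edge variances $\sigma_{ij}^2$, we show that the Kolmogorov distance between $\Tn$ and $N(0,1)$ equals, up to absolute constant factors,
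\[
\min\Big\{1,\ \frac{\sum_{i<j}\sigma_{ij}^8}{(\sum_{i<j}\sigma_{ij}^4)^2}+\frac{1}{m(\sum_{i<j}\sigma_{ij}^4)^{1/2}}\Big\}.
\]
For a common edge probability $p\le 1/2$, normality therefore holds if and only if $mnp\to\infty$, whereas \cite{YW} requires $\sqrt n\,p\to\infty$.

Section \ref{main} describes the model and states the results. Section \ref{examples} works out examples. All theorems are proved in Section \ref{proof}.

\section{The Weighted Graph Two-Sample Test and Its Null Distribution}\label{main}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. A subscript $K$ allows the constants to depend on $K$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and
\[
g_2(z)=\min(z^2,1),\qquad g_4(z)=\min(z^4,1).
\]
The index $e$ runs over the $N$ pairs $(i,j)$ with $1\le i<j\le n$.

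Let $m=2r\ge2$ be even. We observe weighted graphs $G_1,\dots,G_m$ and $H_1,\dots,H_m$ on the same $n$ nodes. Their weights $A_{G_k,e}\sim Q_{1,e}$ and $A_{H_k,e}\sim Q_{2,e}$ are all independent. The null hypothesis is
\[
H_0:\ Q_{1,e}=Q_{2,e}=Q_e\quad\text{for all } e .
\]
The $Q_e$ are arbitrary distributions on $\mathbb R$. Both they and $m$ may depend on $n$. Put $D_{k,e}=A_{G_k,e}-A_{H_k,e}$, $D_e=D_{1,e}$, and
\[
X_e=\sum_{k\le r}D_{k,e},\qquad Y_e=\sum_{k>r}D_{k,e},\qquad T_e=X_eY_e,\qquad s_n^2=\sum_eT_e^2 .
\]
The statistic of \cite{YW} is $\Tn=s_n^{-1}\sum_eT_e$, with $\Tn=0$ if $s_n=0$. At nominal level $\alpha$, the test rejects when $|\Tn|>z_\alpha=\Phi^{-1}(1-\alpha/2)$. We study
\[
\Delta_n=\sup_{x\in\mathbb R}\big|\PP(\Tn\le x)-\Phi(x)\big|\quad\text{under } H_0 .
\]
Since $\Tn$ is symmetric under $H_0$, $2\Delta_n$ is the supremum over $\alpha$ of the gap between the actual and the nominal size.

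To state the main result, let $q_e=\inf\{t>0:\ r\,\E g_2(D_e/t)\le1\}$, so that $r\,\PP(|D_e|>q_e)\le 1$. Let $R_e,R_e'$ be independent nonnegative variables with the common tail
\[
\PP(R_e>x)=\begin{cases}1,&0\le x<q_e,\\ r\,\PP(|D_e|>x),&x\ge q_e.\end{cases}
\]
The variable $R_e$ is a substitute for $|X_e|$ that avoids the $r$-fold convolution. Define
\[
B_n=\inf\Big\{t>0:\ \sum_e\E g_2(R_eR_e'/t)\le1\Big\},\qquad
\gamma_n=\sum_e\E g_4(R_eR_e'/B_n).
\]
Next, let $v_e(\ell)=r\,\E[D_e^2;|D_e|\le\ell]$ and, with $\inf\emptyset=\infty$,
\[
\ell_n=\inf\Big\{\ell>0:\ \sum_ev_e(\ell)^2\ge B_n^2/4\Big\},\qquad
\beta_n=\min\Big\{\frac{\ell_n^2}{B_n},\ \sqrt{\gamma_n}\Big\}.
\]
If $B_n=0$, set $\gamma_n=\beta_n=1$. In all cases $1/N\le\gamma_n\le1$ and $\beta_n\le\sqrt{\gamma_n}$. Informally, $B_n$ is the scale of $s_n$, and $\ell_n^2$ is the size of a single product $D_{k,e}D_{l,e}$. The latter can be much smaller than $T_e$, which is a sum of $r^2$ such products.

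\begin{Theorem}\label{thm1}
Under $H_0$, for all $n\ge2$, all even $m\ge2$ and all distributions $Q_e$,
\begin{equation}\label{twosided}
c\,\gamma_n\le\Delta_n\le C(\gamma_n+\beta_n),
\end{equation}
and for every $x\ge0$,
\begin{equation}\label{relative}
\Big|\frac{\PP(\Tn>x)}{\bar\Phi(x)}-1\Big|\le C\big[(1+x)^4\gamma_n+(1+x)\beta_n\big].
\end{equation}
In particular, $\Tn$ converges in distribution to $N(0,1)$ if and only if $\gamma_n\to0$.
\end{Theorem}

With $x=z_\alpha$, inequality (\ref{relative}) bounds the relative error of the size of the test. This is the relevant quantity when $\alpha$ is small.

The bounds simplify when moments exist. Let $\sigma_e^2$ be the variance of $Q_e$, let $\eta_e=\E D_e^4$, and put
\[
S_n=\sum_e\sigma_e^4,\qquad \nu_n=m\sqrt{S_n},\qquad
a_n=\frac{\sum_e\sigma_e^8}{S_n^2},\qquad b_n=\frac{(\sum_e\eta_e^2)^{1/2}}{mS_n}.
\]

\begin{Theorem}\label{thm2}
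Suppose $H_0$ holds and $0<S_n<\infty$. If $\ell>0$ satisfies
\begin{equation}\label{level}
\sum_e\big(\E[D_e^2;|D_e|\le\ell]\big)^2\ge S_n,
\end{equation}
then $\beta_n\le\gamma_n+2\ell^2/\nu_n$. If all $\eta_e$ are finite, then $\gamma_n\le32a_n+8b_n^2$, $\beta_n\le\gamma_n+2b_n$, and
\begin{equation}\label{ab}
\Delta_n\le C(a_n+b_n).
\end{equation}
\end{Theorem}

Theorem 2.1 of \cite{YW} assumes bounded weights and
\[
n=o(S_n),\qquad a_n\to0,\qquad \frac{\sum_e\sigma_e^4\eta_e}{mS_n^2}\to0,\qquad b_n\to0 .
\]
By (\ref{ab}), the second and fourth conditions suffice. Note also that $a_n$ enters (\ref{ab}) to the first power. For equal variances $a_n=1/N$, while the Lyapunov ratio $\nu_n^{-3}\sum_e\E|T_e|^3$ is at least $N^{-1/2}$.

The next theorem gives the exact order of the error for discrete and for continuous weights.

\begin{Theorem}\label{thm3}
Suppose $H_0$ holds and $0<S_n<\infty$. Let $K\ge1$.

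(a) If the weights are integer-valued and (\ref{level}) holds with $\ell=K$, then $\Delta_n\asymp_K\min\{1,\gamma_n+\nu_n^{-1}\}$.

(b) If $Q_e=Bern(\mu_e)$ with arbitrary $\mu_e\in[0,1]$, then
\[
\Delta_n\asymp\min\{1,\ a_n+\nu_n^{-1}\}.
\]
Hence $\Tn$ converges in distribution to $N(0,1)$ if and only if $m^2S_n\to\infty$ and $\max_e\sigma_e^4/S_n\to0$.

(c) If each $Q_e$ is a point mass or has a density bounded by $K/\sigma_e$, then $\Delta_n\asymp_K\gamma_n$. If also $\eta_e\le K\sigma_e^4$ for all $e$, then $\Delta_n\asymp_Ka_n$.
\end{Theorem}

For completeness, we record the power under conditions of the same kind as in (\ref{ab}). This uses only standard arguments. Let $\delta_e=\E D_e$, $\eta_e=\E(D_e-\delta_e)^4$, and
\[
V_e=Var(D_e)+\frac m2\,\delta_e^2,\qquad \lambda_n=\frac{m\sum_e\delta_e^2}{2(\sum_eV_e^2)^{1/2}} .
\]

\begin{Theorem}\label{thm4}
Suppose $0<\sum_eV_e^2<\infty$ and
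$\sum_e(V_e^4+m^{-2}\eta_e^2)=o\big((\sum_eV_e^2)^2\big)$. Then for fixed $\alpha\in(0,1)$,
\[
\PP(|\Tn|>z_\alpha)=\Phi(\lambda_n-z_\alpha)+\Phi(-\lambda_n-z_\alpha)+o(1).
\]
\end{Theorem}

\begin{Remark}
Theorem 2.2 of \cite{YW} states that $\Tn=\lambda_n+O_P(1)$, with $V_e$ defined without the factor $m/2$. That factor is needed. For $m=6$, $Q_{1,e}=Bern(1/4)$ and $Q_{2,e}=Bern(3/4)$, omitting it gives $\lambda_n=1.2\sqrt N$, although $|\Tn|\le\sqrt N$ by the Cauchy--Schwarz inequality.
\end{Remark}

\begin{Remark}
The last sentence of Theorem \ref{thm1} also follows from the criterion in \cite{Ego,LLSSX} once Lemmas \ref{lemR} and \ref{lemK} below are available. The rates do not follow from that criterion. Their key ingredient is Lemma \ref{lemP}. We do not determine the exact order of $\Delta_n$ for every family of weights, and we do not compute the constants. As in \cite{YW}, independence of the edges is assumed throughout.
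\end{Remark}

\section{Examples}\label{examples}

In this section, we evaluate the bounds in three families of models. All rates are uniform in $m$.

\subsection{Binary graphs}
Let $Q_e=Bern(p)$ for all $e$, with $0<p\le1/2$. Then $a_n=1/N$ and $\nu_n\asymp mnp$, so Theorem \ref{thm3}(b) gives
\[
\Delta_n\asymp\min\Big\{1,\ \frac1{n^2}+\frac1{mnp}\Big\}.
\]
Thus graphs with $p\asymp1/n$ can be tested with normal critical values as soon as $m\to\infty$. For $p=1/2$, Theorem \ref{thm2} gives $\gamma_n\asymp n^{-2}$ for all $m$. Then $\Delta_n\asymp\sqrt{\gamma_n}$ for $m=2$, and $\Delta_n\asymp\gamma_n$ for $m\ge n$. So the lower bound in (\ref{twosided}) is attained, and $\beta_n$ cannot be dropped from the upper bound.

\subsection{Weighted block models}
Let the $Q_e$ come from a fixed finite set of nondegenerate distributions with finite fourth moments. Constants may depend on this set. Theorems \ref{thm1} and \ref{thm2} give
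\[
cn^{-2}\le\Delta_n\le C\big(n^{-2}+(mn)^{-1}\big).
\]
Hence $\Delta_n\asymp n^{-2}$ whenever $m\ge n$, even for discrete weights. The simulations in \cite{YW} use beta and Bernoulli block models. By Theorem \ref{thm3}, $\Delta_n\asymp n^{-2}$ for their beta models, and $\Delta_n\asymp n^{-2}+(mn)^{-1}$ for their Bernoulli models.

\subsection{Heavy-tailed counts}
Let all $Q_e$ equal a fixed distribution $Q$ on the nonnegative integers with $Q(x,\infty)\asymp x^{-\tau}$ for $x\ge1$, where $2<\tau<4$. Constants may depend on $Q$. The fourth moment is infinite, but Theorem \ref{thm3}(a) applies with a fixed $K$.

Put $\tilde R=R_e/\sqrt m$, $\tilde R'=R_e'/\sqrt m$ and $\epsilon=m^{1-\tau/2}$. By (\ref{Rsecond}) below, $\E\tilde R^2=\sigma_e^2$ and $q_e\le\sigma_e\sqrt m$. Hence $\PP(\tilde R>x)\asymp\epsilon x^{-\tau}$ for $x\ge x_0=\max(\sigma_e,1)$. These facts imply $\PP(\tilde R\ge c)\ge c$, and so $B_n\asymp mn$ for large $n$. Splitting the range of $\tilde R'$ at $x_0$ and $y/x_0$ gives, for large $y$,
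\[
\PP(\tilde R\tilde R'>y)\asymp\epsilon y^{-\tau}\big(1+\E[(\tilde R')^\tau;\,x_0<\tilde R'\le y/x_0]\big)\asymp\epsilon y^{-\tau}(1+\epsilon\log y).
\]
Since $\gamma_n\asymp n^{-2}\int_0^ny^3\,\PP(\tilde R\tilde R'>y)\,dy$, we obtain for large $n$
\[
\Delta_n\asymp\frac1{n^2}+\frac1{mn}+\frac1{(mn^2)^{\tau/2-1}}+\frac{\log n}{(mn)^{\tau-2}} .
\]

\section{Proof of Main Results}\label{proof}

We work under $H_0$, except in the proof of Theorem \ref{thm4}. We write $B=B_n$ and drop the index $e$ when a single edge is considered. Three known inequalities are used.

(I) L\'evy's inequality \cite[Proposition 2.3]{LT}. For independent symmetric $D_k$ and $x\ge 0$, $\PP(\max_k|D_k|>x)\le2\PP(|\sum_kD_k|>x)$.

(II) Esseen's inequality \cite[Chapter 5]{Pet}. If a distribution function $F$ has characteristic function $f$, then for all $M>0$,
\[
\sup_y|F(y)-\Phi(y)|\le C\int_0^M|f(t)-e^{-t^2/2}|\,\frac{dt}t+\frac CM .
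\]

(III) Pinelis's inequality \cite{Pin}. If $\varepsilon_e$ are independent uniform signs and $\sum_ew_e^2=1$, then $\PP(\sum_ew_e\varepsilon_e>x)\le5\bar\Phi(x)$ for $x\ge0$.

We also need two properties of $R$. By continuity in $t$ in the definition of $q$, we have $r\,\E\min(D^2,q^2)=q^2$; this is trivial if $q=0$. Integrating the tail of $R$ then gives
\begin{equation}\label{Rsecond}
\E\min(R^2,t)=r\,\E\min(D^2,t)\ \ (t\ge q^2),\qquad q^2\le\E R^2=r\,\E D^2 .
\end{equation}
Moreover, $r\,\E g_2(D/t)\ge v(\ell)/t^2$ for $t\ge\ell$. Therefore
\begin{equation}\label{Rlower}
v(\ell)>\ell^2\quad\Longrightarrow\quad RR'\ge q^2\ge v(\ell)\ \text{ almost surely}.
\end{equation}

The first lemma is a comparison of a classical type; see \cite{JS,KN}. We give a direct proof.

\begin{Lemma}\label{lemR}
For $p\in\{2,4\}$ and $t>0$, $\E g_p(T_e/t)\asymp\E g_p(R_eR_e'/t)$.
\end{Lemma}

\begin{proof}
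Fix $y\in\mathbb R$ and let $g(z)=g_p(yz)$. It suffices to show $\E g(X)\asymp\E g(R)$, because this can be applied to the two factors in turn. The function $g$ is even, nondecreasing on $[0,\infty)$, and satisfies $g(\lambda z)\le\lambda^4g(z)$ for $\lambda\ge1$.

Let $J=r\,\E[g(D);|D|>q]$. By the definition of $R$, $\E g(R)\ge\max\{g(q),J\}$. Write $X=X'+X''$, where $X'$ collects the terms with $|D_k|\le q$. Then $g(X)\le16\{g(X')+g(X'')\}$. If $q=0$, then $X'=0$. Otherwise $\E X'^4\le4q^4$ and $g(z)\le g(q)(1+z^4/q^4)$, so $\E g(X')\le5g(q)$. Let $N_k$ count the indices $l\le r$, $l\ne k$, with $|D_l|>q$. Then
\[
g(X'')\le\sum_{k\le r}(1+N_k)^4g(D_k)I[|D_k|>q].
\]
Here $N_k$ is independent of $D_k$ and is binomial with mean at most one. Thus $\E g(X'')\le CJ$, and $\E g(X)\le C\,\E g(R)$.

Conversely, for $x\ge q$ we have $r\PP(|D|>x)\le1$, so (I) gives
\[
2\PP(|X|>x)\ge1-e^{-r\PP(|D|>x)}\ge\PP(R>x)/2 .
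\]
If $q>0$, let $\hat X=\sum_{k\le r}\operatorname{sign}(D_k)\min(|D_k|,q)$. Then $\E\hat X^2=q^2$ and $\E\hat X^4\le4q^4$. By the Paley--Zygmund inequality and (I),
\[
\tfrac9{64}\le\PP(|\hat X|>q/2)\le\PP(|X|>q/2)+\PP(\max_{k\le r}|D_k|>q)\le3\PP(|X|>q/2).
\]
Hence $\PP(R>x)\le22\,\PP(2|X|>x)$ for all $x\ge0$. It follows that $\E g(R)\le22\,\E g(2X)\le C\,\E g(X)$.
\end{proof}

Define $\kappa=s_n^{-4}\sum_eT_e^4$, with $\kappa=1$ if $s_n=0$. When $B>0$, put
\[
Z_e=\min(|T_e|/B,1),\qquad Z=\sum_eZ_e^2,\qquad U=\E Z,\qquad\Gamma=\sum_e\E Z_e^4,
\]
and let $\Omega=\{\max_e|T_e|\le B,\ Z\ge U/2\}$. By continuity, $\sum_e\E g_2(R_eR_e'/B)=1$. So Lemma \ref{lemR} gives
\begin{equation}\label{UG}
U\asymp1,\qquad\Gamma\asymp\gamma_n .
\end{equation}

\begin{Lemma}\label{lemK}
We have $\E\kappa\asymp\gamma_n$. If $B>0$, then $\PP(\Omega^c)\le C\gamma_n$, and $s_n\ge cB$ on $\Omega$.
\end{Lemma}

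\begin{proof}
Suppose $B>0$. Since $Var(Z)\le\Gamma$, the union bound and Chebyshev's inequality give $\PP(\Omega^c)\le\Gamma+4\Gamma/U^2$. On $\Omega$ we have $s_n^2=B^2Z\ge B^2U/2$ and $\kappa\le4U^{-2}\sum_eZ_e^4$. As $\kappa\le1$, (\ref{UG}) yields $\E\kappa\le C\gamma_n$.

For the lower bound, we claim that $\kappa\ge(1+Z)^{-3}\sum_eZ_e^4$. This is clear if $T^*=\max_e|T_e|\le B$. If $T^*>B$, then $|T_e|\le T^*Z_e$ for all $e$. Hence $\kappa\ge(T^*/s_n)^4\ge Z^{-2}\ge Z^{-3}\sum_eZ_e^4$, which proves the claim. By independence and Jensen's inequality,
\[
\E\kappa\ge\sum_e\E Z_e^4\ \E\Big(2+\sum_{e'\ne e}Z_{e'}^2\Big)^{-3}\ge\frac{\Gamma}{(2+U)^3}\ge c\gamma_n .
\]

Suppose $B=0$, and let $N_0$ be the number of nonzero $T_e$. Letting $t\downarrow0$ in Lemma \ref{lemR} gives $\E N_0\le C$. Since $\kappa\ge1/(1+N_0)$, Jensen's inequality gives $\E\kappa\asymp1=\gamma_n$.
\end{proof}

The next lemma controls the characteristic function of $T_e$ up to frequencies of order $\ell^{-2}$, however large $m$ is. A direct Taylor expansion would reach only frequencies of order $(v_e(\ell)+\ell^2)^{-1}$. We discard part of the sample, by an amount that depends on the frequency. A similar device is used for quadratic forms in \cite{Got,BG}.

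\begin{Lemma}\label{lemP}
For $\ell>0$ and $0<\theta\le1/(2\ell^2)$,
\[
1-\E\cos(\theta T_e)\ge\tfrac1{48}\,g_2\big(\theta v_e(\ell)\big).
\]
Moreover, $\E\cos(\theta T_e)\ge0$ for every real $\theta$.
\end{Lemma}

\begin{proof}
Let $\varphi$ and $\bar\varphi$ be the characteristic functions of $D$ and $\bar D=DI[|D|\le\ell]$. As $D$ is the difference of two i.i.d.\ variables, $\varphi\ge0$. Thus $\E\cos(\theta XY)=\E\varphi(\theta Y)^r\ge0$. Also $1-\cos(tD)\ge1-\cos(t\bar D)$, so $0\le\varphi\le\bar\varphi\le1$. Hence $\varphi^r\le\bar\varphi^j$ for $1\le j\le r$.

Let $\bar X$ and $\bar Y$ each be a sum of $j$ independent copies of $\bar D$, independent of each other and of $Y$. Then
\[
\E\cos(\theta XY)\le\E\bar\varphi(\theta Y)^j=\E\cos(\theta\bar XY)=\E\varphi(\theta\bar X)^r\le\E\cos(\theta\bar X\bar Y).
\]
Let $d=\E\bar D^2$, so that $v(\ell)=rd$ and $\theta d\le1/2$. Choose the largest $j\in\{1,\dots,r\}$ for which $w=jd$ satisfies $\theta w\le1/2$. Then $w=v(\ell)$ or $\theta w>1/4$. We have $\E\bar X^2=w$ and $\E\bar X^4\le3w^2+\ell^2w$. From $1-\cos z\ge z^2/2-z^4/24$ we get
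\[
1-\E\cos(\theta\bar X\bar Y)\ge\frac{\theta^2w^2}2\Big(1-\frac{(3\theta w+\theta\ell^2)^2}{12}\Big)\ge\frac{\theta^2w^2}3 ,
\]
and the lemma follows.
\end{proof}

Put $\Psi(\theta)=\sum_e\{1-\E\cos(\theta T_e)\}$.

\begin{Lemma}\label{lemPsi}
There is an absolute constant $c_1\in(0,1/2]$ such that, if $B>0$, then $\Psi(u/B)\ge cu$ for $1\le u\le c_1/(\gamma_n+\beta_n)$.
\end{Lemma}

\begin{proof}
First suppose $\beta_n=\sqrt{\gamma_n}$. Apply $1-\cos z\ge z^2/2-z^4/24$ on $\{|T_e|\le B\}$, and $1-\cos z\ge0$ elsewhere. This gives
\[
\Psi(u/B)\ge u^2(U-\Gamma)/2-u^4\Gamma/24 .
\]
By (\ref{UG}), $\Gamma\le u^2\Gamma\le Cc_1^2\le U/2$ if $c_1$ is small enough. Hence $\Psi(u/B)\ge cu^2\ge cu$.

Now suppose $\beta_n=\ell_n^2/B<\sqrt{\gamma_n}$. We may assume $\gamma_n\le1/2$, since otherwise the range of $u$ is empty. Let $y_e=v_e(\ell_n)/B$. By right-continuity, $\sum_ey_e^2\ge1/4$. If $y_e^2>8\gamma_n$, then $v_e(\ell_n)>\ell_n^2$, and (\ref{Rlower}) gives $R_eR_e'/B\ge y_e$. The sum of $g_4(y_e)$ over these edges is therefore at most $\gamma_n<1$. In particular $g_4(y_e)=y_e^4$ for each of them, and
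\[
\sum_{e:\,y_e^2>8\gamma_n}y_e^2\le\frac1{8\gamma_n}\sum_{e:\,y_e^2>8\gamma_n}y_e^4\le\frac18 .
\]
So the remaining edges satisfy $\sum y_e^2\ge1/8$. For each of them, $g_2(uy_e)\ge y_e^2\min\{u^2,1/(8\gamma_n)\}$. Since $u/B\le1/(2\ell_n^2)$, Lemma \ref{lemP} gives $\Psi(u/B)\ge c\min(u^2,1/\gamma_n)\ge cu$.
\end{proof}

We next condition on the $|T_e|$, which turns $\Tn$ into a weighted sum of signs \cite{Efr}. Averaging Esseen's inequality over the weights follows \cite{Hall,KS,BR}, and the change of measure is Cram\'er's conjugate method.

\begin{Lemma}\label{lemW}
Let $w_e\ge0$, $\sum_ew_e^2=1$ and $W=\sum_ew_e\varepsilon_e$, where the $\varepsilon_e$ are independent uniform signs. Put $\kappa_w=\sum_ew_e^4$ and $\psi(t)=\sum_e\sin^2(tw_e)$. For $x\ge0$ and $M>0$,
\[
\Big|\frac{\PP(W>x)}{\bar\Phi(x)}-1\Big|\le C(1+x)^4\kappa_w+C(1+x)\Big(\frac1M+\kappa_w\int_0^Mt^3e^{-\psi(t)/5}dt\Big).
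\]
\end{Lemma}

\begin{proof}
If $x^4\kappa_w>1$, this follows from (III). So assume $x^4\kappa_w\le1$. Then $u_e=xw_e\in[0,1]$. Let $\tilde\E$ denote expectation under the measure with density $e^{xW}/\prod_e\cosh u_e$. Under this measure the $\varepsilon_e$ are independent with means $\tanh u_e$. With $h(y)=e^{-xy}I[y>0]$,
\begin{equation}\label{tilt}
\PP(W>x)=e^{-x^2/2-\Lambda}\,\tilde\E h(W-x),\qquad\Lambda=\frac{x^2}2-\sum_e\log\cosh u_e .
\end{equation}
Put $\mu=\tilde\E W-x$. From $u-u^3/3\le\tanh u\le u$ we get $0\le\Lambda\le x^4\kappa_w/12$ and $|\mu|\le x^3\kappa_w/3$.

Under the new measure, $W-\tilde\E W$ has characteristic function
\[
f(t)=\prod_e\frac{\cosh(u_e+itw_e)}{\cosh u_e}\,\exp(-itw_e\tanh u_e).
\]
Since $|\cosh(u+iz)|^2=\cosh^2u-\sin^2z$ and $2\cosh^21<5$, we have $|f(t)|\le e^{-\psi(t)/5}$.

Let $0\le t\le\kappa_w^{-1/4}$, so that all $tw_e\le1$. The function $\log\cosh$ is analytic in the strip $|\operatorname{Im}z|<\pi/2$. At $u\in[0,1]$ its second derivative is $1+O(u^2)$ and its third is $O(u)$. By Taylor's formula, the factor of $f$ with $u=u_e$ and $z=tw_e$ equals
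\[
\exp\{-z^2/2+O(u^2z^2+uz^3+z^4)\}.
\]
Hence $f(t)=e^{-t^2/2+\zeta}$ with $|\zeta|\le C\kappa_w(x^2t^2+t^4)$. Also $\psi(t)\ge t^2/2$ in this range. Using $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, we get
\[
|f(t)-e^{-t^2/2}|\le C\kappa_w(x^2t^2+t^4)e^{-t^2/10}.
\]
For $t>\kappa_w^{-1/4}$ we use instead
$|f(t)-e^{-t^2/2}|\le\kappa_wt^4(e^{-\psi(t)/5}+e^{-t^2/2})$.
Let $\delta$ be the Kolmogorov distance between $N(0,1)$ and the law of $W-\tilde\E W$ under the new measure. By (II),
\[
\delta\le C\Big((1+x^2)\kappa_w+\frac1M+\kappa_w\int_0^Mt^3e^{-\psi(t)/5}dt\Big).
\]

Let $\xi\sim N(0,1)$. The function $h$ is a difference of two monotone functions with values in $[0,1]$, so $|\tilde\E h(W-x)-\E h(\xi+\mu)|\le2\delta$. As $0\le h\le1$, we also have $|\E h(\xi+\mu)-\E h(\xi)|\le|\mu|$. Finally, $\E h(\xi)=e^{x^2/2}\bar\Phi(x)\ge c/(1+x)$. By (\ref{tilt}), the relative error is at most $\Lambda+C(1+x)(\delta+|\mu|)$, which proves the lemma.
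\end{proof}

\begin{Lemma}\label{lemA}
Let $B>0$, $L>0$ and $c_0>0$. Suppose $\Psi(u/B)\ge c_0u$ whenever $1\le u\le L$. Then, with $C_0$ depending only on $c_0$,
\[
\Big|\frac{\PP(\Tn>x)}{\bar\Phi(x)}-1\Big|\le C_0\Big[(1+x)^4\gamma_n+\frac{1+x}L\Big]\quad(x\ge0),
\]
and $\Delta_n\le C_0(\gamma_n+1/L)$.
\end{Lemma}

\begin{proof}
The $T_e$ are independent and symmetric. Given all $|T_e|$ with $s_n>0$, $\Tn$ is therefore distributed as $W$ with $w_e=|T_e|/s_n$ and $\kappa_w=\kappa$. By (III), the conditional relative error is at most $4$, and this also holds when $s_n=0$. By Lemma \ref{lemK}, the event $\Omega^c$ contributes at most $C\gamma_n$.

On $\Omega$, apply Lemma \ref{lemW} with $M=s_nL/(2B)\ge cL$. Put $\omega_e(u)=1-\cos(uT_e/B)\in[0,2]$. The substitution $t=s_nu/(2B)$ gives, on $\Omega$,
\[
\kappa\int_0^Mt^3e^{-\psi(t)/5}dt=\frac1{16}\sum_eZ_e^4\int_0^Lu^3\exp\Big(-\frac1{10}\sum_{e'}\omega_{e'}(u)\Big)du .
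\]
In the term indexed by $e$, drop $\omega_e(u)$ from the exponent. What remains is independent of $Z_e$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E\exp(-\omega_{e'}/10)\le\exp(-\E\omega_{e'}/20)$. So the expectation of the right-hand side is at most
\[
\Gamma\int_0^Lu^3\exp\Big(-\frac{\Psi(u/B)-2}{20}\Big)du\le C\gamma_n\Big(1+\int_1^\infty u^3e^{-c_0u/20}du\Big).
\]
Together with $\E\kappa\le C\gamma_n$, this proves the first claim. By symmetry, $\Delta_n=\sup_{x\ge0}|\PP(\Tn>x)-\bar\Phi(x)|$. The second claim follows because $(1+x)^4\bar\Phi(x)$ is bounded on $[0,\infty)$.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem \ref{thm1}:}
If $B=0$, then $\gamma_n=1$ and the upper bounds follow from (III) by conditioning. If $B>0$, they follow from Lemmas \ref{lemPsi} and \ref{lemA} with $L=c_1/(\gamma_n+\beta_n)$.

For the lower bound, note that $0<\cos z\le\exp(-z^2/2-z^4/12)$ for $|z|\le1$. Let $t\in[1/2,1]$. On $\{s_n>0\}$, the conditional expectation of $\cos(t\Tn)$ given all $|T_e|$ is
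\[
\prod_e\cos(tT_e/s_n)\le e^{-t^2/2-t^4\kappa/12}\le e^{-t^2/2}-c\kappa ,
\]
where we may take $c\le1$. Also $\PP(s_n=0)\le\PP(\Tn=0)\le2\Delta_n$. Hence, with $\xi\sim N(0,1)$,
\[
c\,\E\kappa\le\E\cos(t\xi)-\E\cos(t\Tn)+4\Delta_n .
\]
Integrate this against a fixed $C^\infty$ probability density $p_0$ supported in $[1/2,1]$. The function $\chi(y)=\int\cos(ty)p_0(t)\,dt$ is a Schwartz function, and
\[
|\E\chi(\xi)-\E\chi(\Tn)|\le\Delta_n\int|\chi'(y)|\,dy .
\]
Thus $\E\kappa\le C\Delta_n$, and Lemma \ref{lemK} gives $\Delta_n\ge c\gamma_n$.

Convergence to $N(0,1)$ is equivalent to $\Delta_n\to0$. Since $\beta_n\le\sqrt{\gamma_n}$, (\ref{twosided}) shows that this is equivalent to $\gamma_n\to0$.
\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm2}:}
By (\ref{Rsecond}), $\E R_e^2=m\sigma_e^2$. Hence $\sum_e\E(R_eR_e')^2=\nu_n^2$, and
\begin{equation}\label{Bnu}
B\le\nu_n .
\end{equation}
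Condition (\ref{level}) says that $\sum_ev_e(\ell)^2\ge\nu_n^2/4$. The first claim is trivial if $\gamma_n=1$ or $2\ell^2\ge\nu_n$, so assume that neither holds. Then $B>0$. Also $q_e^2<B$ for every $e$, since $R_eR_e'\ge q_e^2$ and $\gamma_n<1$. With $t=\max(B,\ell^2)$, (\ref{Rsecond}) gives
\[
1\ge\sum_e\E g_2(R_eR_e'/t)\ge\frac1{t^2}\sum_e\{\E\min(R_e^2,t)\}^2\ge\frac1{t^2}\sum_ev_e(\ell)^2\ge\frac{\nu_n^2}{4t^2}.
\]
As $\ell^2<\nu_n/2$, this forces $B\ge\nu_n/2$. By (\ref{Bnu}), $\ell_n\le\ell$. Therefore $\beta_n\le2\ell^2/\nu_n$.

Now let all $\eta_e$ be finite, and take $\ell^2=(\sum_e\eta_e^2/S_n)^{1/2}=b_n\nu_n$. We have $0\le m\sigma_e^2-v_e(\ell)\le r\eta_e/\ell^2$. By the triangle inequality,
\[
\Big(\sum_ev_e(\ell)^2\Big)^{1/2}\ge\nu_n-r\sqrt{S_n}=\nu_n/2 .
\]
So (\ref{level}) holds, and $\beta_n\le\gamma_n+2b_n$.

Next, $\E R_e^4\le q_e^4+r\eta_e\le m^2\sigma_e^4+r\eta_e$. Hence
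\[
\rho:=\nu_n^{-4}\sum_e(\E R_e^4)^2\le2a_n+b_n^2/2 .
\]
If $\rho>1/2$, then $\gamma_n\le2\rho$. If $\rho\le1/2$, the inequality $g_2(z)\ge z^2-z^4/4$ gives $\sum_e\E g_2(2R_eR_e'/\nu_n)\ge4-4\rho>1$. Then $B\ge\nu_n/2$ and $\gamma_n\le16\rho$. In both cases $\gamma_n\le32a_n+8b_n^2$. Now (\ref{ab}) follows from (\ref{twosided}) if $b_n\le1$, and it is trivial otherwise.
\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm3}:}
(a) The upper bound follows from Theorems \ref{thm1} and \ref{thm2}. The variable $\sum_eT_e$ is integer-valued, with mean zero and variance $\nu_n^2$. Its characteristic function is nonnegative by Lemma \ref{lemP}, and it is at least $1/2$ for $|\theta|\le1/\nu_n$. By Fourier inversion,
\[
2\Delta_n\ge\PP(\Tn=0)=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_e\E\cos(\theta T_e)\,d\theta\ge\frac{\min(1,\nu_n^{-1})}{2\pi}.
\]
Together with $\Delta_n\ge c\gamma_n$, this gives the lower bound.

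For the remaining parts put $v_e=m\sigma_e^2$ and $y_e=v_e/\nu_n$. Then $\sum_ey_e^2=1$ and $\sum_ey_e^4=a_n\le1$.

(b) Here $\eta_e=2\sigma_e^2$, so $b_n=2/\nu_n$, and (\ref{ab}) gives the upper bound. Part (a) applies with $K=1$, so for the lower bound it suffices to prove $a_n\le\gamma_n+\nu_n^{-2}$. This is clear if $B=0$. Otherwise, note that $v_e(1)=v_e$. For edges with $v_e>1$, (\ref{Rlower}) and (\ref{Bnu}) give $\E g_4(R_eR_e'/B)\ge y_e^4$. For the other edges, $y_e^4\le y_e^2/\nu_n^2$. Summing proves the inequality. The last assertion of (b) follows from $\max_ey_e^4\le a_n\le\max_ey_e^2$.

(c) We first show that
\begin{equation}\label{smooth}
1-\E\cos(\theta T_e)\ge c_K\,g_2(\theta v_e)\quad\text{for all }\theta>0 .
\end{equation}
We may assume $\sigma=\sigma_e>0$. Then $D$ has a density bounded by $K/\sigma$, and $\PP(|D|\le2\sigma)\ge1/2$. Let $t>0$ and $\epsilon=\min(\sigma t,1)/(24K)$. The set of $y\in[-2\sigma,2\sigma]$ with $\operatorname{dist}(ty,2\pi\mathbb Z)\le\epsilon$ is covered by at most $2+\sigma t$ intervals of length $2\epsilon/t$. So $D$ falls in this set with probability at most $1/4$. The characteristic function $\varphi$ of $D$ therefore satisfies
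\[
1-\varphi(t)\ge(1-\cos\epsilon)/4\ge c_Kg_2(\sigma t).
\]
Since $\varphi\ge0$, we get $1-\varphi(t)^r\ge\frac12\min\{r(1-\varphi(t)),1\}\ge c_Kg_2(t\sqrt{v_e})$. Use this twice, together with $1-\cos z\le2g_2(z)$:
\[
1-\E\cos(\theta XY)\ge c_K\E g_2(\theta\sqrt{v_e}\,Y)\ge c_K\{1-\varphi(\theta\sqrt{v_e})^r\}\ge c_Kg_2(\theta v_e).
\]
This proves (\ref{smooth}).

If $B=0$, then $\Delta_n\asymp1=\gamma_n\ge a_n$. Let $B>0$. Taking $\theta=1/v_e$ in (\ref{smooth}) gives $\E g_4(T_e/v_e)\ge\{\E g_2(T_e/v_e)\}^2\ge c_K$ whenever $v_e>0$. By (\ref{Bnu}), $g_4(T_e/B)\ge y_e^4g_4(T_e/v_e)$. Summing and using (\ref{UG}), we obtain $a_n\le C_K\gamma_n$.

The edges with $y_e^2\le2a_n$ satisfy $\sum y_e^2\ge1/2$. By (\ref{smooth}) and (\ref{Bnu}), for $1\le u\le1/a_n$,
\[
\Psi(u/B)\ge c_K\sum_eg_2(uy_e)\ge c_K\min(u^2,1/a_n)\ge c_Ku .
\]
Lemma \ref{lemA} with $L=1/a_n$ gives $\Delta_n\le C_K\gamma_n$, and (\ref{twosided}) gives the reverse bound. Finally, if $\eta_e\le K\sigma_e^4$, then $b_n^2\le K^2a_n$. Theorem \ref{thm2} then yields $\gamma_n\le C_Ka_n$, so $\Delta_n\asymp_Ka_n$.
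\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm4}:}
We have $\E T_e=r^2\delta_e^2$, $\E T_e^2=r^2V_e^2$ and $\E X_e^4\le24r^2V_e^2+8r\eta_e$. Put $t_n^2=r^2\sum_eV_e^2$. Then $\sum_e\E T_e=\lambda_nt_n$, and by assumption $\rho_n=t_n^{-4}\sum_e\E T_e^4\to0$. By Chebyshev's inequality, $s_n/t_n\to1$ in probability and $t_n^{-1}\sum_eT_e=\lambda_n+O_P(1)$.

By passing to subsequences, we may assume $\lambda_n\to\lambda\in[0,\infty]$. If $\lambda=\infty$, both sides of the asserted formula tend to one. If $\lambda<\infty$, then
\[
\sum_e(\E T_e)^2\le\max_e\E T_e\cdot\sum_e\E T_e\le\rho_n^{1/4}\lambda_nt_n^2=o(t_n^2).
\]
So $Var(\sum_eT_e)=(1+o(1))t_n^2$. By Lyapunov's central limit theorem and Slutsky's theorem, $\Tn$ converges in distribution to $N(\lambda,1)$, and the formula follows.
\qed

\end{document}
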